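# Iteration bounds for dual ascent in infinite-horizon nonstationary deterministic dynamic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dual-ascent method of Ryan and Smith solves a discounted infinite-horizon nonstationary deterministic dynamic program by repeatedly raising the dual variable with the largest slack. We bound the work it spends returning to states it has already treated. For a fixed discount factor, bounded costs and a bounded number of states per period, it reaches accuracy $\epsilon$ in $O(\log^3(1/\epsilon))$ iterations. On one program with at most 150 states per period it needs $\Omega(\log^3(1/\epsilon)/\log\log(1/\epsilon))$ iterations, however ties are broken. Their primal-dual method needs only $O(\log^2(1/\epsilon))$ updates. When the number of states may grow regularly and at least logarithmically in time, our upper and lower bounds for dual ascent agree up to a constant factor. We also prove a bound that does not involve the costs. While the method stays among $n$ nodes of bounded out-degree it makes $O(n^3)$ iterations, and $\Omega(n^3/\log n)$ can be forced.

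## 1 Introduction

A planner who runs an infinite-horizon algorithm must eventually interrupt it. When the data change from period to period, no finite computation can read them all. The worth of an algorithm therefore depends on how much accuracy it delivers for a given amount of work.

For nonstationary deterministic dynamic programs (DPs), infinite linear programming has produced several convergent algorithms. Sharkey and Romeijn (2008), Ghate et al. (2010) and Ryan et al. (2018) give simplex methods. Ryan and Smith (2021) give two dual methods. Their *dual-ascent method* raises the dual variable of a node with largest slack, which balances that node. Their Remark 2 observes that a later iteration can unbalance the node again. (We use the numbering of their June 2018 manuscript.) Their *primal-dual method* repairs all such nodes at once in a *rebalancing step*, introduced in order to obtain primal solutions with error bounds.

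How often can dual ascent be made to return to a node, and does rebalancing add work or save it? One might expect it to add work, since it spends updates on small slacks while larger ones wait. We show that, with boundedly many states per period, the opposite holds in the worst case.

Fix the discount factor and the cost bound, and let $L=\lceil\log_2(1/\epsilon)\rceil$. With boundedly many states per period, the primal-dual method reaches accuracy $\epsilon$ in $O(L^2)$ updates and dual ascent in $O(L^3)$. Our main result is that dual ascent can need $\Omega(L^3/\log L)$ updates. This happens on a single DP, for all small $\epsilon$ and every way of breaking ties. Suppose instead that period $t$ may have $g(t)\ge150$ states, where $g$ is nondecreasing, $g(2t)=O(g(t))$ and $g(t)=\Omega(\log t)$. Then the worst case is exactly $\Theta(g(L)L^3)$.

We also show that dual ascent is strongly polynomial in the part of the network it has visited. If that part has $n$ nodes, $m$ outgoing arcs and depth $H$, the method has made $O(nmH)$ iterations. For bounded out-degree the resulting bound $O(n^3)$ is tight up to a factor $\log n$.

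The largest-slack rule is known elsewhere as the Gauss–Southwell rule. It is the exact-residual form of prioritized sweeping (Moore and Atkeson, 1993), whose convergence is studied by Li and Littman (2008). The closest complexity results that we know concern other algorithms. Dantzig's simplex rule is strongly polynomial for shortest paths and deterministic Markov decision processes (Orlin, 1985; Hansen et al., 2014; Post and Ye, 2015; Zhong and Ye, 2026). A pivot, however, reprices a whole tree, whereas an update here changes one coordinate. Synchronous value iteration is analyzed by Madani (2002), and it is not strongly polynomial on discounted problems with cycles (Feinberg and Huang, 2014). Eppstein (2023), Hu and Kozma (2024) and Atalig et al. (2024) prove cubic lower bounds for classes of relaxation algorithms on dense graphs, where these match the $O(mn)$ bound of Bellman–Ford. Our examples are sparse and acyclic. On them the greedy rule is slower than Bellman–Ford by a factor $\Omega(n/\log n)$.

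Our upper bounds build on familiar ideas. Theorem 1 is a geometric improvement argument (Ahuja et al., 1993). Theorem 2 charges scales to numbers in the input, in the spirit of Goemans' lemma on decreasing subset sums (Radzik, 1992), but avoids the logarithmic factor that this lemma would introduce. To our knowledge, Theorem 2 and the lower bounds are new.

Section 2 recalls the two methods and Section 3 proves the upper bounds. Section 4 constructs a finite network on which dual ascent is slow. Section 5 turns it into a DP, and Section 6 concludes.

## 2 Dual-based methods for pure-supply problems

We need only the following properties of the pure supply networks of Ryan and Smith (2021).

(N1) The nodes are partitioned into finite stages $0,1,2,\dots$ and are numbered in order of stage. Writing $s(i)$ for the stage of $i$, every arc $(i,j)$ has $s(i)<s(j)$.

(N2) The set $O(i)$ of heads of arcs leaving $i$ is finite and nonempty.

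(N3) There are $\gamma>0$ and $\beta\in(0,1)$ with $0\le c_{ij}\le\gamma\beta^{s(i)}$ for every arc.

Let $n(T)$ be the number of nodes in stages $0,\dots,T-1$. Let $\pi_i^*$ be the infimum of the costs of infinite directed paths from $i$. Then $\pi^*_i=\min_{j\in O(i)}(c_{ij}+\pi_j^*)$.

A *DP* is the case where stage $t$ consists of the states of period $t$, and arcs are actions leading to period $t+1$. Period 0 has one state $s_0$, from which every state is reachable. An arc cost is $\beta^t$ times an immediate cost. The dual objective is $\pi_{s_0}$, with optimal value $\pi^*_{s_0}$.

Given $\pi$, the *slack* of node $i$ is
$$s_i=\min_{j\in O(i)}(c_{ij}+\pi_j)-\pi_i .$$
An *update* of $i$ adds $s_i$ to $\pi_i$, and $s_i$ is its *size*. We state only those steps of the two methods that affect $\pi$.

> **Dual-Ascent Method**
> 1. Set $\pi=0$.
> 2. While some slack is positive, update a node of largest slack.

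> **Primal-Dual Method**
> 1. Set $\pi=0$, and let $B$ be the set of nodes of slack zero.
> 2. Stop if all slacks are zero. Otherwise update a node of largest slack and add it to $B$.
> 3. While some node of $B$ has positive slack, update the highest-numbered such node. Then go to Step 2.

By induction, any sequence of updates from $\pi=0$ maintains
$$0\le s_i\le\pi_i^*-\pi_i\le\frac{\gamma\beta^{s(i)}}{1-\beta}.\tag{1}$$
In particular, a largest slack exists.

For a run of the Dual-Ascent Method and $\theta>0$, let $\tau(\theta)$ be the first time, counted in updates, at which all slacks are less than $\theta$. Every update made before time $\tau(\theta)$ has size at least $\theta$. Logarithms are to base 2.

## 3 Upper bounds

### 3.1 Bounds in terms of accuracy

Let $T(\theta)$ be the least integer $T\ge0$ with $\gamma\beta^T/(1-\beta)<\theta$. By (1), nodes in stage $T(\theta)$ or later always have slack less than $\theta$.

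**Lemma 1.** If $\pi$ satisfies (1) and all slacks are less than $\theta$, then $\pi_i^*-\pi_i<(T(\theta)+1)\theta$ for all $i$.

*Proof.* If $j$ attains the minimum defining $s_i$, then $\pi_i^*-\pi_i\le s_i+\pi_j^*-\pi_j$. After at most $T(\theta)$ such steps we reach stage $T(\theta)$ or later, where (1) applies. □

**Theorem 1.** Let $0<\theta\le\gamma$ and $T=T(\theta)$. Every run of the Dual-Ascent Method satisfies
$$\tau(\theta)\le2\,n(T)\,(T+1)\Big(1+\log\frac{\gamma}{(1-\beta)\theta}\Big).$$

*Proof.* Let $\theta'=2^j\theta$ with $j\ge0$. At time $\tau(2\theta')$, every $\pi_i$ is within $2(T+1)\theta'$ of $\pi_i^*$. From then until $\tau(\theta')$, updates have size at least $\theta'$ and occur in the first $T$ stages. So there are at most $2n(T)(T+1)$ of them. Now sum over $j$, noting that $\tau(\theta')=0$ once $\theta'>\gamma/(1-\beta)$. □

**Proposition 1.** The Primal-Dual Method makes all slacks less than $\theta$ within $n(T(\theta))^2$ updates, including those of Step 3.

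*Proof.* Put $T=T(\theta)$. Whenever Step 2 begins, all nodes of $B$ have slack zero. So, while some slack is at least $\theta$, Step 2 adds to $B$ a new node from the first $T$ stages. This happens at most $n(T)$ times. An update of $i$ creates slack only at nodes numbered below $i$. Hence the nodes updated in one pass through Steps 2 and 3 have strictly decreasing numbers, and there are at most $n(T)$ of them. □

**Remark 1.** Take $\theta=\epsilon^2$ and apply Lemma 1. With boundedly many states per period, the Primal-Dual Method reaches accuracy $\epsilon$ in $O(L^2)$ updates. This order is attained with one state per period and $c_{t,t+1}=\beta^t$, where the $t$th pass updates $t$ nodes. For comparison, one backward sweep over a truncation chosen for $\epsilon$ takes $O(L)$ updates. ◁

### 3.2 A bound that is independent of the costs

Theorem 1 pays for every scale $2^j\theta$. The next result shows that, in a finite region, only a limited number of scales can be busy.

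**Theorem 2** (Strong polynomiality)**.** Suppose the first $R$ iterations of the Dual-Ascent Method update only nodes of a set $U$. Let $n=|U|$, let $m$ be the number of arcs with tail in $U$, and let $H$ be the largest number of nodes on a directed path in $U$. Then no node is updated more than $120mH$ times in these iterations. In particular, $R\le120nmH$.

*Proof.* Define $\hat\pi=0$ outside $U$, and $\hat\pi_i=\min_j(c_{ij}+\hat\pi_j)$ on $U$. Put $h=\hat\pi-\pi$, and put $r_{ij}=c_{ij}+\hat\pi_j-\hat\pi_i\ge0$ for $i\in U$. An update of $i$ sets $h_i$ to $\max_j(h_j-r_{ij})$, and $h$ stays nonnegative. Call $h_j-r_{ij}$ the *contribution* of arc $(i,j)$. Following maximizing arcs until we leave $U$ gives
$$\max_ih_i\le H\max_is_i.\tag{2}$$

Consider an arc $a=(i,j)$. By (2), an update of $j$ made when $h_j>r_a$ has size greater than $r_a/H$. So the positive contributions that $a$ makes over time are more than $r_a/H$ apart. At most one of them lies in $(0,r_a/H]$; call it $\nu_a$ if it exists. Form a list of all $r_a$, all $\nu_a$ and all $\hat\pi_i$ with $i\in U$. It has at most $3m$ entries.

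Fix a node $x$ and an integer power $\theta$ of 2. Let $V$ be the set of values of $h_x$ just before the updates of $x$ with size in $[\theta,2\theta)$. These values are at least $\theta$ apart, and by (2) they lie in $[\theta,2H\theta)$. Hence $|V|\le2H$. Let $k$ be the number of list entries in $W=[\theta/H,\,4H^4\theta]$. We claim that
$$|V|\le k2^k.\tag{3}$$

Tracing updates backward expresses each $v\in V$ as $\hat\pi_y-r(Q)$. Here $Q$ is a path in $U$ from $x$ to $y$, and $r(Q)$ is the sum of $r$ over its arcs. The partial results, computed starting from $y$, are contributions that those arcs have made. Let $a$ be the first arc of $Q$ with $r_a>2H^2\theta$. Let $w$ be its contribution in this expression, and let $Q'$ be the part of $Q$ before it. If there is no such arc, let $w=\hat\pi_y$ and $Q'=Q$. In both cases $v=w-r(Q')$, so $\theta\le w\le4H^3\theta$.

Let $S$ be the set of arcs of $Q'$ with $r\ge\theta/H$. Their values of $r$ are list entries in $W$. The other arcs of $Q'$ total less than $\theta$, so
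$$v\le w-r(S)<v+\theta.\tag{4}$$
We assign to $v$ one more entry in $W$:

- If $a$ does not exist, assign $\hat\pi_y$, which equals $w$.
- If $r_a>4H^4\theta$, then $w=\nu_a$. Assign $\nu_a$.
- Otherwise assign $r_a$.

The assigned entry and $S$ determine $w$. This is clear in the first two cases. In the third, (4) confines $w$ to $r(S)+[\theta,(2H+1)\theta)$, an interval shorter than $r_a/H$. By (4) again, $w$ and $S$ determine $v$. This proves (3).

It follows that $|V|\le8Hk/\log(2H)$. Indeed, if $k\ge\frac14\log(2H)$, we use $|V|\le2H$. If $1\le k<\frac14\log(2H)$, then $|V|\le4^k<\sqrt{2H}\le4H/\log(2H)$. If $k=0$, then $V$ is empty.

Each entry lies in $W$ for at most $1+\log(4H^5)\le5\log(2H)$ values of $\theta$. Summing over $\theta$ shows that $x$ is updated at most $8H\cdot3m\cdot5$ times. □

## 4 A finite network on which dual ascent is slow

### 4.1 Height networks

It is convenient to design examples in the variables $h$ and $r$ of the last proof. A *height network* is a finite acyclic graph with a sink, *offsets* $r(x,y)\ge0$ on its arcs, and initial *heights* $h^0$. The sink has height zero. Every other node has an outgoing arc of offset zero. We require
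$$c_{xy}:=r(x,y)+h^0(x)-h^0(y)\ge0 .$$

We place this graph, with these costs, inside a pure supply network. The sink is represented by nodes having a zero-cost path to infinity. Additional arcs may enter the other nodes but may not leave them.

The *height* of $x$ is $h(x)=h^0(x)-\pi_x\ge0$. The *contribution* of $(x,y)$ is $h(y)-r(x,y)$, and the *target* of $x$ is the largest contribution of an arc leaving $x$. An update lowers a height to its target.

In Section 5 we will need to stretch arcs over several periods. A path of *relays of $y$* is a path of new nodes leading to $y$, each with initial height $h^0(y)$ and one outgoing arc, of offset zero. We allow any arc $(x,y)$ to be redirected, with the same offset, to a relay of $y$. Contributions and targets always refer to the original arcs.

**Lemma 2.** At each time $\tau(\theta)$, every relay of $y$ has the height of $y$. Moreover, with or without relays, the following hold for $\theta'>\theta$.

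(H1) Every height is at least its target at all times.

(H2) At time $\tau(\theta)$, every height exceeds its target by less than $\theta$.

(H3) An update between $\tau(\theta')$ and $\tau(\theta)$ lowers a height by at least $\theta$. The new height is the maximum of one contribution per outgoing arc, each made at some moment between $\tau(\theta')$ and the update.

*Proof.* A relay always has a height that its successor has had. Up to time $\tau(\theta)$, distinct heights of a node are at least $\theta$ apart. So a relay with slack less than $\theta$ has slack zero, which proves the first claim. After $\tau(\theta')$, therefore, a relay of $y$ only holds heights that $y$ has had since $\tau(\theta')$. The three properties follow. □

We use two consequences repeatedly. First, by (H1) and (H3), a node that stays less than $\theta$ above its target is not updated before $\tau(\theta)$. We say that it *holds*. The second consequence is the next lemma.

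**Lemma 3.** Let $\theta'>\theta$ and $a'\ge a+\theta$. Suppose $x$ has height at least $a'$ at time $\tau(\theta')$ and target $a$ at time $\tau(\theta)$. Suppose no contribution to $x$ lies in $(a,a')$ between these times. Then $x$ takes no height in $(a,a')$, and it has height $a$ at time $\tau(\theta)$.

*Proof.* By (H1) and (H3), every new height is $a$ or at least $a'$. By (H2), the last one is $a$. □

**Lemma 4.** Let $Z$ be a set of nodes that no arc leaves, and let $a\ge0$. If no height in $Z$ lies in $(a,a+\theta)$ at time $\tau(\theta)$, then all heights in $Z$ are at most $a$ at that time.

*Proof.* By (H2), a node of height at least $a+\theta$ has a successor of height greater than $a$, and hence at least $a+\theta$. Repeating this leads to the sink, a contradiction. □

### 4.2 Constructing the network

Picture a path whose heights form a staircase. If its steps are released one at a time from the top, each sends a separate wave of updates through everything above it. A staircase of $n$ steps under a path of $n$ relays thus causes $n^2$ updates, but only once. We will rebuild the same staircase at about $n/\log n$ scales, called *phases*, using only $O(\log n)$ new nodes per phase.

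The rebuilding passes through $K$ *blocks*. A block releases its staircases through four lanes. *Selectors* make sixteen slightly shifted copies of the resulting stream of heights, and *delay layers* spread these copies along the network. When a *gate* falls, the next block records them as staircases with twice as many steps.

Fix $K\ge2$. For phases $p=1,\dots,P$ and blocks $k=1,\dots,K$, set
$$P=\lceil2^K/K\rceil,\qquad N_k=288\cdot2^{k-1},\qquad u_{p,k}=16^{-(p-1)(K+4)-k},\qquad \eta=\frac{u_{P,K}}{1000K}.$$
Thus $u_{p,k+1}=u_{p,k}/16$ and $u_{p+1,1}=16^{-5}u_{p,K}$. Put $\delta=1/100$. Lane indices are taken modulo 4, and offsets are zero unless stated otherwise.

**Chains.** Block $k$ has four *lane chains*, indexed by $i=0,1,2,3$, and one *gate chain*. The *stops* of lane chain $i$ are the integers $b\equiv i\pmod 4$ with $17\le b\le N_k-4$. The gate chain has the single stop 16.

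The *levels* of a chain are the integers $1,\dots,N_k$, omitting $b+1$ for each of its stops $b$. Put $e(\ell)=\eta/b$ if $\ell=b+2$ for a stop $b$ of the chain, and $e(\ell)=0$ otherwise. The *nominal height* of level $\ell$ in phase $p$ is $\ell u_{p,k}-e(\ell)$.

Each chain is a path with arcs pointing down toward the sink. From bottom to top it consists of:

- a *segment* for each phase $q=P,P-1,\dots,1$. The segment has one *pedestal node* for each level $\ell\le288$, in increasing order. The initial height of this node is the nominal height of $\ell$ in phase $q$;
- one *tapped node* for each level $\ell>288$, in increasing order.

Block 1 has no tapped nodes. Within a block, $A_i$ denotes the top of lane chain $i$.

**Selectors.** Let $k<K$. For each *shift* $\sigma\in\{0,\frac1{16},\dots,\frac{15}{16}\}$ and each lane $i$, block $k$ has its own nodes $M_1,\dots,M_{P+1}$. Write $M_0=A_i$. Node $M_q$ has an arc to $M_{q-1}$ and an arc to $A_{i-1}$. The latter has offset $(3-\sigma)u_{q,k}$ if $q\le P$, and we say that this offset belongs to phase $q$. It has offset zero if $q=P+1$.

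**Delay layers.** Write $Y_i^{\sigma,1}$ for this node $M_{P+1}$. For $2\le d\le N_k/8-17$, add nodes $Y_i^{\sigma,d}$ with arcs to $Y_i^{\sigma,d-1}$ and $Y_{i-1}^{\sigma,d-1}$.

**Taps and gates.** A level $\ell>288$ of block $k+1$ can be written uniquely as $\ell=16(17+d+\sigma)$, where $\sigma$ is a shift and $1\le d\le N_k/8-17$. Each tapped node of level $\ell$ has an arc of offset $e(\ell)$ to the node $Y^{\sigma,d}_{17+d}$ of block $k$. The lowest tapped node of each chain also has an arc to the top of the gate chain of block $k$.

Apart from the pedestal nodes and the sink, every node starts at its target. Call this height network $\mathcal M_K$, and call the node $A_0$ of block $K$ its *output*. It has $O(KP+2^K)=O(2^K)$ nodes and out-degree at most 3. Its heights are at most $288u_{1,1}=18$, and its costs are at most 19.

By induction using (H3), every height ever held by a node $x$ has the form
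$$h^0(y)-r(Q).\tag{5}$$
Here $Q$ is a path from $x$ to a node $y$, the *origin*, which is a pedestal node or the sink. Each node of $Q$ has held the corresponding partial value. The expression (5) contains at most one selector offset and at most one term $e(\ell)$ per block. We therefore have, for every $p$:

(S) In (5), the terms $e(\ell)$ and the offsets of phases after $p$ total at most $K\eta+4u_{p+1,1}<\delta u_{p,K}$. Initial heights in the segments of those phases are at most $288u_{p+1,1}<\delta u_{p,K}$.

### 4.3 Following the method through a phase

Block $k$ is *loaded for phase $p$* if the nodes of each of its chains have the following *prescribed* heights:

- nodes of segments $q\ge p$ have their initial heights;
- nodes of segments $q<p$ have the initial height of the top of segment $p$;
- tapped nodes have their nominal heights in phase $p$.

The *gap* of a chain node is its height minus that of the node below it. In a loaded block, for each stop $b$, the node of level $b+2$ (in segment $p$ or among the tapped nodes) has gap
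$$\theta_b=2u_{p,k}-\eta/b.$$
All other gaps are at most $u_{p,k}+\eta$. The numbers $\theta_b$ increase with $b$, and they lie strictly between $(2-\delta)u_{p,k}$ and $2u_{p,k}$.

Block $k$ is *ready for phase $p$* if two conditions hold at time $\tau(2u_{p,k})$. It is loaded for phase $p$, and every node outside its chains that is reachable from them has height at most $16u_{p,k}$. We will show that every block is ready for every phase.

**Lemma 5.** If $2u_{p,k}\le\theta\le2u_{p,1}$, the pedestal nodes of block $k$ have their prescribed heights for phase $p$ at time $\tau(\theta)$. In particular, block 1 is ready for every phase.

*Proof.* Nodes of segments $q\ge p$ have gaps less than $\theta$, so they hold, by induction from the bottom. A node of a segment $q<p$ has initial gap at least $u_{p-1,K}/2>\theta$. It has therefore been updated, and its height is one that the node below has had. Those heights are at least $\theta$ apart, so (H2) forces its gap to be zero. □

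For the next three lemmas, assume that block $k$ is ready for phase $p$. Write $N=N_k$, and measure heights and thresholds in units of $u_{p,k}$. For $b=N-4,N-5,\dots,16$, *round $b$* runs from $\tau(\theta_{b+1})$ to $\tau(\theta_b)$, where we set $\theta_{N-3}=2$.

**Lemma 6.** In round $b$, each node of height greater than $b$ in the chain with stop $b$ is lowered to $b$ by a single update. No other node in the chains of the block is updated.

*Proof.* We use induction on the rounds. When round $b$ begins, one node has gap $\theta_b$, and the node below it has height $b$. All other gaps are smaller than $\theta_b$. Working upward, the other chains hold, and so does the part of this chain below that node.

Arcs leaving the chains contribute at most $16\le b$. So the node with gap $\theta_b$ is lowered to $b$. Now suppose a node has only its old height and $b$ during the round. The node above it cannot be lowered to that old height, because its gap is less than $\theta_b$. By (H2) and (H3), it is lowered to $b$ by a single update. □

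Four nodes indexed by the lanes *display* the integer $j$ with shift $\sigma$ if node $i$ has height $v+\sigma$, where $v$ is the member of $\{j,j+1,j+2,j+3\}$ congruent to $i$. By Lemma 6, the $A_i$ display $b$ with shift zero at the end of round $b$, for $17\le b\le N-7$.

**Lemma 7.** Let $k<K$. At the end of round 17, each layer $Y^{\sigma,d}$ displays $17+d$ with shift $\sigma$. None of its nodes is updated in round 16.

*Proof.* Fix $\sigma$ and omit it from the superscripts. Put $b_d=N-8-4d$, which is at least 17 for every layer. We prove by induction on $d$ that:

(a) layer $d$ displays $b+d$ with shift $\sigma$ at the end of each round $b$ with $17\le b\le b_d$;

(b) each of its nodes is updated at most once in each round $b$ with $17\le b<b_d$.

*Layer 1.* Fix a lane $i$ and an integer $v\equiv i$ with $18\le v\le N-8$. Round $v$ lowers $A_i$ from $v+4$ to $v$. Then round $v-1$ lowers $A_{i-1}$ from $v+3$ to $v-1$.

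Every $M_q$ begins round $v$ at height at least $v+4$. For $q<p$, the arc from $M_q$ to $A_{i-1}$ has offset greater than $N$, so its contribution is negative. Lemma 3 with $(a,a')=(v,v+4)$ applies in turn to $M_1,\dots,M_{p-1}$. The arc from $M_p$ to $A_{i-1}$ contributes $v+\sigma$ throughout round $v$. So Lemma 3 with $(v+\sigma,v+4)$ brings $M_p$ to $v+\sigma$. This node holds in round $v-1$, since its target is at least $v$.

For $q>p$, the arc to $A_{i-1}$ has offset at most $\delta$. Hence $M_q$ begins round $v-1$ at height at least $v+3-\delta$. Since $3-\delta-\sigma>2$, Lemma 3 with $(v+\sigma,v+3-\delta)$ applies in turn to $M_{p+1},\dots,M_{P+1}$. Thus $Y_i^1$ ends round $v-1$ at height $v+\sigma$.

Since $1+\sigma+\delta<2-\delta$, the node $Y^1_i$ then holds for as long as $A_{i-1}$ has height $v-1$. This gives (a). If $v-1<b_1$, the node begins round $v-1$ at height $v+4+\sigma$. The same inequality shows that no update can leave it at a height of at least $v+3-\delta$. This gives (b).

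*Layer $d+1$.* Let $17\le b<b_d$, put $v=b+d+1$, and let $i\equiv v$. In round $b$, the node $Y_i^d$ stays at $v+\sigma$, while $Y^d_{i-1}$ falls from $v+3+\sigma$ to $v-1+\sigma$ in one update. Lemma 3 with $(v+\sigma,v+3+\sigma)$ brings $Y_i^{d+1}$ to $v+\sigma$. It then holds until $Y_{i-1}^d$ moves again. Four consecutive rounds treat all four lanes, which gives (a). If $b<b_{d+1}$, the node begins round $b$ at $v+4+\sigma$. It cannot stop at a height of at least $v+3+\sigma$, which gives (b).

No $A_i$ moves in round 16, so the layers hold in that round, by induction on $d$. □

**Lemma 8.** If $k<K$, then block $k+1$ is ready for phase $p$. Moreover, its tapped nodes have height at least $N$ until they fall to their prescribed heights.

*Proof.* The top of the gate chain has height $N$ when round 16 begins, and it falls to 16 in one update. By (H1), every tapped node of block $k+1$ begins that round at height at least $N$. By Lemma 7, its tap contributes exactly its prescribed height throughout the round. This height lies between 18 and $N/8$. By Lemma 5, the pedestal nodes of block $k+1$ have their prescribed heights throughout the round.

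Now apply Lemma 3 up each chain, with $a$ the prescribed height and $a'=N$. This proves the second claim, and shows that block $k+1$ is loaded when round 16 ends. Its gaps are less than $2u_{p,k+1}$, which is $1/8$ in our units. So it is still loaded at time $\tau(1/8)$.

It remains to show that all nodes of blocks $1,\dots,k$ then have height at most $16u_{p,k+1}=1$. Fix $\sigma$. Let $Z$ consist of the sink, blocks $1,\dots,k-1$, the chains of block $k$, and the selectors and layers of block $k$ with shift $\sigma$. No arc leaves $Z$.

Express a height in $Z$ as in (5). If the origin is the sink or belongs to a phase after $p$, the height lies in $[0,\delta]$. Otherwise, apart from the terms bounded in (S), every term is an integer, except possibly one offset $3-\sigma$. So all heights in $Z$ are within $\delta$ of $\mathbb Z\cup(\mathbb Z+\sigma)$. They avoid both $(\delta,\sigma-\delta)$ and $(\sigma+\delta,1-\delta)$. One of these intervals has length at least $\frac12-2\delta>\frac18$, so Lemma 4 completes the proof. □

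By Lemmas 5 and 8, every block is ready for every phase. Nothing in the argument depends on how ties are broken.

**Theorem 3.** For every sufficiently large $n$, there is a pure supply network of out-degree at most 3 with the following property. The Dual-Ascent Method updates at most $n$ distinct nodes, and every run makes $\Omega(n^3/\log n)$ iterations.

*Proof.* Add to $\mathcal M_K$ a path of $2^K$ relays of the output. Continue the sink by an infinite path of zero cost, whose nodes are never updated. Choose $K$ as large as possible subject to having at most $n$ other nodes, so that $2^K=\Theta(n)$.

In each phase, Lemma 6 gives at least $N_K/8$ rounds that lower the output. By Lemma 2, every relay is updated in each such round. The total is at least $P\,(N_K/8)\,2^K=\Omega(8^K/K)$. □

## 5 A lower bound for dynamic programs

The last block of $\mathcal M_K$ is active at only one scale in every $K+4$. When more states are available, rescaled copies of $\mathcal M_K$ can fill the other scales. The next lemma, proved in the appendix, ensures that these copies do not mask one another.

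**Lemma 9.** Let $u$ be an integer power of 16 other than $u_{1,K},\dots,u_{P,K}$. At time $\tau(2u)$, the output of $\mathcal M_K$ has height at most $N_Ku/2$.

For a run of the Dual-Ascent Method on a DP, let $I(\epsilon)$ be the first time at which $\pi^*_{s_0}-\pi_{s_0}\le\epsilon$. Recall that $L=\lceil\log(1/\epsilon)\rceil$.

**Theorem 4** (Iteration complexity)**.** Fix $\beta\in(0,1)$. Let $g$ be a nondecreasing integer-valued function with $g(t)\ge150$ and $g(2t)\le Cg(t)$ for all $t$. The following hold for all sufficiently small $\epsilon$, with constants depending only on $\beta$, $\gamma$ and $C$.

(i) On every DP with at most $g(t)$ states in period $t$, every run has $I(\epsilon)=O(g(L)L^3)$.

(ii) There is one such DP, with immediate costs in $[0,1]$, on which every run has
$$I(\epsilon)=\Omega\Big(g(L)\,L^3\min\Big\{1,\frac{g(L)}{\log L}\Big\}\Big).$$

*Proof.* For (i), apply Lemma 1 and Theorem 1 with $\theta=\epsilon^2$. Then $T=O(L)$ and $n(T)\le Tg(T)=O(Lg(L))$. We prove (ii) in four steps.

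*Step 1: laying out $\mathcal M_K$ in periods.* List its nodes other than the sink, beginning with the chains of block 1, each from bottom to top. Then, for $k=1,\dots,K-1$, list:

- the selector nodes of block $k$, by increasing $q$;
- the pedestal nodes of block $k+1$, chain by chain from bottom to top;
- for $d=1,2,\dots$, the nodes of layer $d$ not yet listed, followed by the tapped nodes whose taps lead to layer $d$, by increasing level.

Every arc points to the sink or to an earlier node of the list. At any point, at most 138 listed nodes have an unlisted predecessor. These are at most five chain tops of block $k$, at most one node in each chain of block $k+1$, and at most 128 selector or layer nodes.

Place one node in each period, in reverse order of the list. Give each node a single path of relays, reaching back to the period after its earliest predecessor, and redirect long arcs to these relays. All arcs other than those to the sink now join consecutive periods. This uses $O(2^K)$ periods, with at most 139 states in each.

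*Step 2: assembling the DP.* There are states $a_t$ for $t\ge0$, with $s_0=a_0$, and states $z_t$ for $t\ge1$. The only arc from $z_t$ leads to $z_{t+1}$ at cost zero. An arc from period $t$ to a sink is directed to $z_{t+1}$. State $a_t$ has an arc of cost $(1-\beta)\beta^t$ to $a_{t+1}$, and an arc of cost $\beta^t$ to every other state of period $t+1$. Thus all states are reachable, and $\pi^*_{a_t}=\beta^t$.

Let $\kappa$ be a sufficiently large integer constant. For each $K\ge2$, put
$$w=g(2^K),\qquad J=\min\{K+4,\lfloor w/150\rfloor\}.$$
Within the periods $[\kappa2^K,\kappa2^{K+1})$, place the following in order of increasing period:

- $w-2$ parallel paths, each of $2^K$ relays of a node $x$;
- the node $x$;
- $J$ copies of $\mathcal M_K$ side by side, where copy $j=0,\dots,J-1$ has its heights and offsets multiplied by $16^{-j}$.

The node $x$ starts at its target and has arcs of offset zero to the $J$ outputs, through relays where necessary. No period has more than $w$ states. Finally, multiply all these heights and offsets by $\lambda_K=\beta^{\kappa2^{K+1}}/19$. Every immediate cost then lies in $[0,1]$. The lemmas about $\mathcal M_K$ apply to each copy, with thresholds rescaled accordingly.

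*Step 3: counting updates.* Fix $K$, a copy $j$ and a phase $p$, and put $u=\lambda_K16^{-j}u_{p,K}$. Since $J\le K+4$, different pairs $(j,p)$ give values of $u$ whose ratio is a nonzero power of 16. Their rounds are therefore disjoint in time. Also, by Lemma 9, the outputs of all other copies have height at most $N_Ku/2$ from time $\tau(2u)$ onward.

Consider a round $b\equiv0\pmod4$ of the last block of copy $j$, with $N_K/2\le b\le N_K-4$. The node $x$ begins it at height at least $(b+4)u$ and ends it with target $bu$. So $x$ is updated, and by Lemma 2 so are all its relays. There are $N_K/8$ such rounds for each pair $(j,p)$.

All these rounds end by time $\tau(\vartheta_K)$, where $\vartheta_K=\lambda_K16^{-K-3}u_{P,K}$. Hence
$$\tau(\vartheta_K)\ge JP\,\frac{N_K}{8}\,(w-2)\,2^K=\Omega\big(w\,8^K\min\{1,w/K\}\big).\tag{6}$$
Since $P(K+4)=O(2^K)$, we have $\vartheta_K\ge2^{-C_12^K}$ for a constant $C_1$ depending only on $\beta$.

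*Step 4: passing from slack to objective value.* Let $\theta\le1$, and let $t$ be least with $\beta^t<\theta$. The slack of $a_t$ never exceeds $\pi^*_{a_t}=\beta^t$, so $\pi_{a_t}=0$ up to time $\tau(\theta)$. Slacks along $a_0,\dots,a_t$ are nonnegative, which gives $\pi_{s_0}\le1-\beta^t$. The error is therefore at least $\beta^t\ge\beta\theta$ up to that time.

Take the largest $K$ with $\beta2^{-C_12^K}>\epsilon$. Then $I(\epsilon)>\tau(\vartheta_K)$. Moreover $2^K=\Theta(L)$ and $w=\Theta(g(L))$, so (6) proves (ii). □

**Remark 2.** For $g\equiv150$, Theorem 4 and Remark 1 give a DP on which the Dual-Ascent Method needs $\Omega(L/\log L)$ times as many updates as the Primal-Dual Method. If $g(t)=\Omega(\log t)$, the two bounds of Theorem 4 have the same order. ◁

## 6 Conclusion

Rebalancing was introduced to recover primal solutions, but it also protects the dual iterates from repeated work. With boundedly many states per period, it lowers the worst-case exponent of $\log(1/\epsilon)$ from three to two. Without it, the largest-slack rule is still strongly polynomial in the region it visits, yet it can be almost a factor $n$ slower than sweeping the nodes in an arbitrary fixed order.

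We have not removed the factor $\log L$ between the two bounds of Theorem 4 for bounded $g$, nor the factor $\log n$ between Theorems 2 and 3. In our construction, both arise from the $K$ blocks needed to rebuild a staircase. We also do not know whether the dependence on $m$ in Theorem 2 is right for dense networks.

## A Proof of Lemma 9

We first note a consequence of (5) and (S).

(E) A height whose origin belongs to a phase $q'\le q$ is either zero or at least $u_{q,K}/2$.

Indeed, such a height is nonnegative. It also equals an integer multiple of $u_{q,K}$ minus an amount in $[0,\delta u_{q,K}]$.

Recall that $N_K/2\ge288$. If $u>u_{1,1}$, the lemma holds because all heights are at most $288u_{1,1}$. Two cases remain.

*Case 1: $u_{p+1,1}<u<u_{p,K}$ for some $p<P$, or $u<u_{p,K}$ with $p=P$.* Put $a=288u_{p+1,1}$ if $p<P$, and $a=0$ if $p=P$. By (E) and (S), no height lies in $(a,u_{p,K}/2)$. This interval is longer than $u_{p,K}/8\ge2u$. By Lemma 4, all heights are at most $a\le288u$ at time $\tau(2u)$.

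*Case 2: $u=u_{p,k}$ with $k<K$.* Since $N_k\le N_K/2$, by Lemma 4 it suffices to show that no node reachable from the output has height in
$$F=\big(N_ku,\,(N_k+2)u\big)$$
at time $\tau(2u)$. For the chains of block $k$ and the nodes reachable from them, this follows from readiness. Any other such node is a selector or layer node of block $k$, or lies in a later block. Express its height as in (5).

If the origin is the sink, the height is zero. If the origin belongs to a phase before $p$, then by (E) the height is zero or at least $u_{p-1,K}/2>(N_k+2)u$.

Suppose then that the origin belongs to phase $p$ or later. The height is at most $288u_{p,1}$, which settles the case $k=1$. The path $Q$ uses no offset of a phase before $p$, since any such offset exceeds $288u_{p,1}$. If the origin lies in a block after $k$, the height is at most $288u_{p,k+1}\le N_ku$.

Otherwise $Q$ passes through the top of a chain of block $k$, and its offsets before that node total at most $4u$. For $k\ge2$, Lemma 8 shows that every height held by that node is at most $N_ku$ or at least $N_{k-1}u_{p,k-1}=8N_ku$. Subtracting at most $4u$ from such a height cannot give a number in $F$. □
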